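# Oracle complexity and limit law of the Gaussian mixture NPMLE in all dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many components the nonparametric maximum likelihood estimator (NPMLE) fits to a $d$-dimensional Gaussian mixture with means in an arbitrary compact set. For every true prior $G_\star$ and every sample size $n$, the expected number of atoms is comparable to $\min_G\{|\operatorname{supp}G|+nH^2(p_G,p_{G_\star})\}$. In particular, it is $O(s)$ uniformly over $s$-atomic priors. In the worst case there are at most $\frac{1+o(1)}{d!}(\frac{\log n}{\log\log n})^d$ atoms, except with superpolynomially small probability. For a fixed finite mixture and a semialgebraic parameter set, the number of atoms converges in distribution. These results strengthen both main theorems of Han, Shen and Wu and answer their question on the existence of a limit law.

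## 1 Introduction

Given observations $X_1,\dots,X_n$ and densities $\{p_\theta:\theta\in K\}$, the NPMLE [KW56] is
$$
\widehat G\in\operatorname*{arg\,max}_{G\in\mathcal P(K)}\sum_{i=1}^n\log p_G(X_i),\qquad p_G=\int p_\theta\,dG(\theta).\tag{1.1}
$$
Nothing in this program limits the number of atoms $N=|\operatorname{supp}\widehat G|$, yet its solutions are sparse. For univariate Gaussian mixtures with a subgaussian prior, Polyanskiy and Wu [PW20] proved that $N=O(\log n)$ with high probability, and called this *self-regularization*.

Han, Shen and Wu [HSW26] treated all dimensions when $K$ is a cube. Write $L_n=\log n/\log\log n$. They proved that $N=O(L_n^d)$ for every prior, with failure probability $e^{-\Omega(\sqrt{L_n})}$. For a fixed finitely supported prior they proved $N=O_{\mathbb P}(1)$, without quantifying the dependence on the prior, and asked whether $N$ converges in distribution.

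Their theorems cover the most complex priors and the simplest ones. We describe the whole range. Our contributions are:

1. *Oracle complexity.* Matching upper and lower bounds on $\mathbb EN$ for every prior and every compact $K$.
2. *A sharper worst case.* An explicit leading constant that does not depend on $K$, with failure probability below every power of $n$.
3. *A limit law.* Convergence of $N$ in distribution and in all moments for finite mixtures.

### 1.1 Model and main theorems

Fix $d\ge1$ and $\gamma\ge1$. Let $K$ be any nonempty compact subset of the ball $B_\gamma=\{\theta\in\mathbb R^d:|\theta|\le\gamma\}$. Let $p_\theta=\varphi(\cdot-\theta)$, where $\varphi$ is the standard normal density. The data are iid from $p_\star=p_{G_\star}$ with $G_\star\in\mathcal P(K)$. Constants $c,C>0$ depend only on $(d,\gamma)$ and on any parameters shown as subscripts.

With $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, define the *oracle complexity*
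$$
s_n=s_n(G_\star)=\inf_{G\in\mathcal P(K)}\big\{|\operatorname{supp}G|+nH^2(p_G,p_\star)\big\}.
$$

**Theorem 1.1 (Oracle complexity).** *For every $n\ge1$ and $G_\star\in\mathcal P(K)$,*
$$
c\,s_n\le\mathbb EN\le C\,s_n.\tag{1.2}
$$
*Moreover, for all $t\ge0$ and $B>0$, with probability at least $1-5e^{-t}-C_Bn^{-B}$,*
$$
\frac{c\,s_n^2}{s_n+t}\le N\le C(s_n+t).\tag{1.3}
$$

The theorem has the following consequences.

- **Finite mixtures.** If $G_\star$ has $s$ atoms, then $\mathbb EN\le Cs$ for all $n$. No separation or minimum weight is needed, and $G_\star$ may vary with $n$.
- **Intrinsic dimension.** If $G_\star$ lives on a fixed real algebraic set of dimension $k$, then $\mathbb EN=O(L_n^k)$. Indeed, polynomials of degree at most $\lceil2L_n\rceil$ span a space of dimension $O(L_n^k)$ on that set. By Carathéodory's theorem, $O(L_n^k)$ atoms can match these moments, and (5.7) below then gives $nH^2=o(1)$. The cases $k=d$ and $k=0$ give the two orders in [HSW26].
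- **A converse.** If a fixed $G_\star$ has infinite support, then $s_n\to\infty$ by compactness and identifiability. So $N=O_{\mathbb P}(1)$ holds *only* for finite mixtures.

**Theorem 1.2 (Worst case).** *For all $\varepsilon,B>0$ and $n\ge n_0(d,\gamma,\varepsilon,B)$,*
$$
\sup_{G_\star\in\mathcal P(K)}\mathbb P\Big(N>\frac{1+\varepsilon}{d!}L_n^d\Big)\le n^{-B}.
$$

For the limit law, put $\mathcal K(\theta,\theta')=\int p_\theta p_{\theta'}/p_\star$. Let $W$ be the continuous centered Gaussian process with covariance $\mathcal K-1$. For $\sigma>0$ and a continuous function $U$, let $N(\sigma,U)$ be the support size of the unique maximizer
$$
G_{\sigma,U}=\operatorname*{arg\,max}_{G\in\mathcal P(K)}\Big\{\sigma\int U\,dG-\frac12\iint\mathcal K\,dG\,dG\Big\}.\tag{1.4}
$$

**Theorem 1.3 (Limit law).** *Let $K$ be semialgebraic, for example a cube or a ball, and let $G_\star$ be fixed with $s$ atoms. Almost surely, $N_\infty=\lim_{\sigma\downarrow0}N(\sigma,W)$ exists and is finite. As $n\to\infty$, $N$ converges to $N_\infty$ in distribution and in all moments. Furthermore, $N_\infty\ge s$ and $\mathbb P(N_\infty>C(s+t))\le5e^{-t}$ for $t\ge0$.*

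### 1.2 Prior and related work

Both [PW20] and [HSW26] count complex critical points of the directional derivative of the likelihood. Our argument is closer to that of Jiang [Jia26], who attaches independent Gamma weights to the terms of (1.1) and obtains $O(L_n^d+\log n)$ atoms for the modified estimator. We borrow the central mechanism of that paper: the Hessian of the optimal value dominates a projection of rank $N-1$, and a change of variables turns this into a tail bound. The underlying link between face dimension and degrees of freedom appears in [MW00].

The ordinary NPMLE has no weights to perturb, so we move the observations instead. This requires the Gaussian comparison of Section 5 and the regularity of the support proved in Section 6.2. Reaching $s_n$ rather than $L_n^d$ requires Section 7.

Several other ingredients have precedents.

- The Hermite approximation, and the decomposition used in Section 8.3, follow [HSW26].
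- Lemma 2.1 adapts the uniqueness argument of Wang [Wan26].
- Low-rank approximation was used in [MWY25] for lower bounds on mixture order.
- The operator splitting in Section 7 is familiar from low-rank estimation [NW11].
- The one-sided interpolation in Section 8.3 is classical in moment problems, and is dual to moment comparisons such as [ZV26, Lemma 6.3].

For density estimation rates, see [SG20, ZV26, WL26]. Our proofs do not use them.

**Notations.** For a finite signed measure $\nu$ on $K$, put $p_\nu=\int p_\theta\,d\nu$ and $r_\nu=p_\nu/\varphi$. Write $r_\star=r_{G_\star}$. For $G\in\mathcal P(K)$,
$$
e^{-\gamma|x|-\gamma^2/2}\le r_G(x)\le e^{\gamma|x|},\qquad|\partial^\alpha r_G|\le\gamma^{|\alpha|}r_G.\tag{1.5}
$$
The norms of $L_2(\varphi)$ and $L_2(p_\star)$ are $\|\cdot\|_\varphi$ and $\|\cdot\|_\star$, and $\chi(G)=\|p_G/p_\star-1\|_\star$. By [JPW23, Theorem 21], every $G\in\mathcal P(K)$ satisfies
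$$
H(p_G,p_\star)\le\chi(G)\le CH(p_G,p_\star).\tag{1.6}
$$
We write $\mathbb E_\star f=\int fp_\star$, and $\mathbb E_xf=n^{-1}\sum_if(x_i)$ for a sample $x$.

The symbol $\eta$ stands for a sequence $n^{-1/2+o(1)}$, and $n^{-\infty}$ for a sequence that is $O(n^{-B})$ for every $B$. Such sequences are deterministic, do not depend on $K$ or $G_\star$, and may change between occurrences. In Sections 5 and 6, $n$ is sufficiently large.

**Organization of the paper.** Section 2 records the optimality condition, Section 3 outlines the proofs, and Section 4 lists open questions. Sections 5–7 establish the ingredients, which are combined in Section 8. Three lemmas are proved in Appendix A.

## 2 Optimality condition and uniqueness

**Lemma 2.1.** *For a sample $x$, every NPMLE satisfies*
$$
\mathbb E_x(p_\theta/p_{\widehat G})\le1\ \text{ on }K,\quad\text{with equality on }\operatorname{supp}\widehat G.\tag{2.1}
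$$
*Outside a Lebesgue-null Borel set of samples, $\widehat G$ is unique and $N\le n$.*

The proof is in Appendix A.1. Off the null set, uniqueness makes $x\mapsto\widehat G$ weakly continuous, so the events considered below are measurable.

### 2.1 Heuristics from the Gaussian model

This subsection is motivation only. Locally, the NPMLE resembles the projection $\mu(Z)$ of a standard Gaussian vector $Z$ onto a convex set. Varying the weights of $N$ atoms sweeps out a flat piece of dimension $N-1$, along which $\mu(Z)$ follows $Z$ exactly. The injective map $z\mapsto z+\mu(z)$ therefore expands volume by at least $2^{N-1}$, which gives
$$
\mathbb E\big[2^{N-1}e^{-Z\cdot\mu-|\mu|^2/2}\big]\le1.
$$
Thus $N$ should be bounded by the scaled estimation error. A central limit theorem cannot justify this, because arbitrarily small perturbations can change $N$.

## 3 Proof outline

(i) *Gaussian slices.* We move all observations along polylogarithmically many vector fields. Probabilities under $p_\star^{\otimes n}$ are bounded by Gaussian probabilities on the resulting slices (Proposition 5.3). The comparison applies to arbitrary events, including those involving $N$.

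(ii) *Curvature.* On a slice, the maximized likelihood is nearly convex. The heuristic becomes rigorous for sets of atoms whose exponentials behave like low-degree polynomials (Proposition 6.1). Applying that estimate with the high-degree directions amplified shows that the entire support has this property (Proposition 6.2). This already yields Theorem 1.2.

(iii) *Local complexity.* We represent each prior by a positive operator whose rank is at most its number of atoms. This bounds the scaled estimation error by $O(s_n)$, and shows that every prior this accurate needs $\Omega(s_n)$ atoms (Proposition 7.1).

For Theorem 1.3, we write $\widehat G$ as an exact solution of (1.4), with $U$ converging to $W$ in distribution. When $N$ is bounded, the difference $U-W$ can be replaced by a small polynomial of bounded degree. Stability of $N$ then becomes a finite-dimensional question.

## 4 Discussion

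The constants in Theorem 1.1 and the threshold $n_0$ in Theorem 1.2 are large, and we have not optimized them. We do not know whether the constant $1/d!$ is sharp. Theorem 1.3 identifies the limit through a Gaussian variational problem, but gives no closed form for its distribution. All three theorems concern bounded parameter sets and make no claim about the unconstrained NPMLE.

## 5 Gaussian comparison along slices

Set
$$
\kappa=\log\log\log n,\qquad m=\lceil\kappa^{-1/2}\log n\rceil,\qquad R=\kappa^{1/8}\sqrt{\log n},\qquad b=2\sqrt{L_n}.
$$
Then $e^{CR\sqrt m+Cm}=n^{o(1)}$ and $\mathbb P(|X_1|>R)=n^{-\infty}$. The norms $\|\cdot\|_{C^k}$ are taken over $B_{2R}$.

### 5.1 Hermite approximation

For $u\in L_2(\varphi)$, let $u_l$ be its Hermite component of total degree $l$, and let $\Pi_mu=\sum_{l\le m}u_l$. For polynomials and for $u=r_\nu$, we have the standard identities
$$
\|\nabla^ku\|_\varphi^2=\sum_ll(l-1)\cdots(l-k+1)\|u_l\|_\varphi^2,\qquad\operatorname{div}(\varphi\nabla u_l)=-lu_l\varphi.\tag{5.1}
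$$
Let $P$ be a polynomial of degree at most $l$. Taylor's formula and (5.1) give the translation bound $\|P(\cdot+x)\|_\varphi\le e^{|x|\sqrt l}\|P\|_\varphi$ [HSW26, Lemma 5.7]. Sobolev embedding on the unit ball, applied to $P(\cdot+x)$, then gives
$$
|\nabla^kP(x)|\le C(l+1)^Ce^{|x|\sqrt l}\|P\|_\varphi\qquad(k\le3).\tag{5.2}
$$
We also have
$$
e^{-\gamma\sqrt l}\|P\|_\varphi\le\|P/r_\star\|_\star\le Ce^{\gamma\sqrt l}\|P\|_\varphi.\tag{5.3}
$$
The upper bound follows from the translation bound and Jensen's inequality $1/r_\star(x)\le\int e^{-\theta\cdot x+|\theta|^2/2}dG_\star$. The lower bound follows from the translation bound and Cauchy–Schwarz:
$$
\|P\|_\varphi^4\le\|P/r_\star\|_\star^2\int\|P(\cdot+\theta)\|_\varphi^2\,dG_\star(\theta).
$$

Let $\mathcal E_l=\{P/r_\star:\deg P\le l,\ \int P\varphi=0\}$. Choose an $L_2(p_\star)$-orthonormal basis $\phi_k=P_k/r_\star$, $1\le k\le D$, of $\mathcal E_m$, and write $\phi=(\phi_k)$. Here $D=n^{o(1)}$. Define vector fields
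$$
v_k=\frac1{r_\star}\sum_{l=1}^m\frac{\nabla(P_k)_l}{l},\qquad v_a=\sum_ka_kv_k\quad(a\in\mathbb R^D).
$$
With $\operatorname{div}_\star v=\operatorname{div}(p_\star v)/p_\star$, identity (5.1) gives
$$
\operatorname{div}_\star v_a=-a\cdot\phi.\tag{5.4}
$$
By (1.5), (5.2) and (5.3),
$$
|\nabla^j\phi_k(x)|+|\nabla^jv_k(x)|\le n^{o(1)}e^{C\sqrt m|x|}\qquad(j\le2).\tag{5.5}
$$
In particular, $\phi_k$ and $v_k$ have $C^2$ norms at most $n^{o(1)}$. Put $\xi(\nu)=\int\phi\,p_\nu\in\mathbb R^D$.

**Lemma 5.1.** *Suppose $\nu(K)=0$ and $\|\nabla^kr_\nu\|_\varphi\le Ab^k$ for all $k\ge0$. Then the three functions $p_\nu/p_\star$, $\Pi_mr_\nu/r_\star$ and $\xi(\nu)\cdot\phi$ differ by at most $An^{-\infty}$, both in $\|\cdot\|_\star$ and in $\|\cdot\|_{C^2}$.*

*Proof.* Let $u=r_\nu$. By (5.1), $\|u_l\|_\varphi\le Ab^l/\sqrt{l!}\le A(eb^2/l)^{l/2}$. For $l>m$ we have $\log(l/(eb^2))\ge(1-o(1))\kappa$ and $R\sqrt l\le\kappa^{3/8}l$. By (1.5), (5.2) and (5.3), both norms of $u_l/r_\star$ are therefore at most $Ae^{-\kappa l/3}$. Summing over $l>m$ compares the first two functions.

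The second function lies in $\mathcal E_m$, and the third is the orthogonal projection of the first onto $\mathcal E_m$. On that space, $\|\cdot\|_{C^2}\le n^{o(1)}\|\cdot\|_\star$. ∎

For $u=r_G-r_\star$ we have $\|\nabla^ku\|_\varphi\le C\gamma^k$. So, with $\mu(G)=\sqrt n\,\xi(G-G_\star)$,
$$
p_G/p_\star-1=n^{-1/2}\mu(G)\cdot\phi+O(n^{-\infty})\tag{5.6}
$$
in both norms, uniformly in $G$. For fixed $\varepsilon>0$ and $m_0=\lceil(1+\varepsilon)L_n\rceil$, we have $m_0!=n^{1+\varepsilon+o(1)}$, and hence
$$
\sqrt n\,\Big\|\frac{u-\Pi_{m_0}u}{r_\star}\Big\|_\star\le C\sqrt n\sum_{l>m_0}\frac{e^{\gamma\sqrt l}\gamma^l}{\sqrt{l!}}=n^{-\varepsilon/2+o(1)}.\tag{5.7}
$$

### 5.2 Typical samples

Each of the functions
$$
\phi_j\phi_k,\qquad\nabla\phi_j\cdot v_k,\qquad g_{jk}=\operatorname{tr}(\nabla v_j\nabla v_k)-v_j^\top(\nabla^2\log p_\star)v_k\tag{5.8}
$$
has mean $\delta_{jk}$ under $p_\star$. For the second, integrate by parts using (5.4). For the third, take means in the identity
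$$
\operatorname{div}_\star\big((v_a\cdot\nabla)v_a\big)=v_a\cdot\nabla\operatorname{div}_\star v_a+\sum_{j,k}a_ja_kg_{jk}
$$
and use $g_{jk}=g_{kj}$.

By (1.5), the second and third derivatives of $\log p_\star$ are bounded by $C$. So if $f$ is one of the $\phi_k$ or one of the functions (5.8), then (5.5) gives $\|f\|_{C^1}+\|f\|_\star\le n^{o(1)}$. In particular, truncating $f$ to $B_R$ changes its mean by $n^{-\infty}$.

Hoeffding's inequality and a union bound now give a sequence $1\le\zeta=n^{o(1)}$ with the following property. Let $\mathcal X$ be the set of samples $x\in B_R^n$, outside the null set of Lemma 2.1, for which $|\mathbb E_xf-\mathbb E_\star f|\le\zeta/\sqrt n$ for all these $f$. Then $\mathbb P(X\notin\mathcal X)=n^{-\infty}$.

Put $Z=Z(x)=\sqrt n\,\mathbb E_x\phi$, $\widehat\mu=\mu(\widehat G)$ and $\rho=10\zeta\sqrt D$. On $\mathcal X$ we have $|Z|\le\rho/10$.

**Lemma 5.2.** *On $\mathcal X$, $|\widehat\mu|^2\le4Z\cdot\widehat\mu+1$. Consequently $|\widehat\mu|\le\rho/2$.*

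*Proof.* Let $f=p_{\widehat G}/p_\star-1$. Integrating (2.1) against $G_\star$ gives $\mathbb E_x\frac1{1+f}\le1$, that is, $\mathbb E_x\frac{f^2}{1+f}\le\mathbb E_xf$. By (5.6), any $\Gamma\ge\max_i(1+f(x_i))$ therefore satisfies
$$
\tfrac12|\widehat\mu|^2-n^{-\infty}\le n\mathbb E_xf^2\le\Gamma(Z\cdot\widehat\mu+n^{-\infty}).
$$
By (1.5) we may take $\Gamma=n^{o(1)}$, so $|\widehat\mu|\le n^{o(1)}$. Then (5.6) gives $\max_i|f(x_i)|\le\eta$, and we may take $\Gamma=2$. Finally, $|\widehat\mu|\le4|Z|+1\le\rho/2$. ∎

### 5.3 The comparison

For $y\in B_{R+1}^n$ and $|a|<\rho$, define the moved sample by $y_i^a=y_i+n^{-1/2}v_a(y_i)$. Let $\varphi_D$ be the standard normal density on $\mathbb R^D$.

**Proposition 5.3.** *For every Borel set $\mathcal A\subset\mathcal X$,*
$$
\mathbb P(X\in\mathcal A)\le2\sup_{y\in B_{R+1}^n}\int_{|a|<\rho}\mathbf 1_{\mathcal A}(y^a)\,\varphi_D(Z(y)+a)\,da.
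$$
*Whenever $y^a\in\mathcal X$,*
$$
|Z(y^a)-Z(y)-a|\le\eta,\qquad\Big|\frac1n\sum_i\nabla\phi_j(y_i^a)\cdot v_k(y_i)-\delta_{jk}\Big|\le\eta.\tag{5.9}
$$

*Proof.* The field $n^{-1/2}v_a$ has $C^2$ norm at most $\eta$. So $y\mapsto y^a$ is injective on $B_{R+1}^n$, and its image contains $B_R^n$ by the contraction principle.

Suppose $y^a\in\mathcal X$. Since $|y_i^a-y_i|\le\eta$, the averages of the functions (5.8) over $y$ are within $\eta$ of $\delta_{jk}$. Taylor's formula now gives (5.9), and so $|Z(y)|\le n^{o(1)}$. Define
$$
J_a(y)=\prod_i\frac{p_\star(y_i^a)}{p_\star(y_i)}\det\big(I+n^{-1/2}\nabla v_a(y_i)\big).
$$
Expand each logarithm to second order. The remainders sum to at most $n\cdot n^{-3/2+o(1)}$, so
$$
\log J_a(y)=\sqrt n\,\mathbb E_y\operatorname{div}_\star v_a-\frac12\sum_{j,k}a_ja_k\mathbb E_yg_{jk}+O(\eta)=-a\cdot Z(y)-\frac{|a|^2}2+O(\eta).
$$
Together with (5.9), this yields
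$$
\varphi_D(Z(y^a)-a)J_a(y)\le(1+o(1))\,\varphi_D(Z(y)+a).\tag{5.10}
$$

For $x\in\mathcal X$, Chebyshev's inequality gives $\int_{|a|<\rho}\varphi_D(Z(x)-a)\,da\ge3/4$. Hence
$$
\mathbb P(X\in\mathcal A)\le\frac43\int_{|a|<\rho}\int_{\mathcal A}\varphi_D(Z(x)-a)\,p_\star^{\otimes n}(x)\,dx\,da.
$$
For each $a$, substitute $x=y^a$. Then apply (5.10) and exchange the integrals. ∎

## 6 Curvature of the maximized likelihood

For a finite set $S\subset K$, let $V_S=\operatorname{span}\{e^{\theta\cdot x}:\theta\in S\}$, a space of dimension $|S|$. Define
$$
\beta(S)=\max\{\|\nabla u\|_\varphi:u\in V_S,\ \|u\|_\varphi\le1\}.
$$
Since $V_S$ is closed under differentiation,
$$
\|\nabla^ku\|_\varphi\le\beta(S)^k\|u\|_\varphi\qquad(u\in V_S).\tag{6.1}
$$

Call a nonempty $S$ *regular* if $\beta(S)\le b$. Suppose $S$ is regular and $\nu$ is a signed measure on $S$ of total mass zero. Then Lemma 5.1 applies with $A=\|r_\nu\|_\varphi$. Also $\|r_\nu-\Pi_mr_\nu\|_\varphi\le bA/\sqrt m=o(A)$ by (5.1). Thus (5.3) gives
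$$
n^{-o(1)}\|r_\nu\|_\varphi\le|\xi(\nu)|\le n^{o(1)}\|r_\nu\|_\varphi.\tag{6.2}
$$
The vectors $\xi(\nu)$ therefore form a subspace of $\mathbb R^D$ of dimension $|S|-1$. Let $\mathsf P_S$ be the orthogonal projection onto it.

**Proposition 6.1.** *Let $M$ be a deterministic symmetric $D\times D$ matrix with $0\preceq M\preceq n^{1/8}I$, and let $t\in\mathbb R$. The probability that $X\in\mathcal X$ and some regular $S\subset\operatorname{supp}\widehat G$ satisfies*
$$
\log\det(I+M\mathsf P_S)\ge Z\cdot M\widehat\mu+\tfrac12|M\widehat\mu|^2+t\tag{6.3}
$$
*is at most $3e^{-t}$.*

**Proposition 6.2.** *For each fixed $\varepsilon\in(0,\frac12]$,*
$$
\mathbb P\big(\beta(\operatorname{supp}\widehat G)^2>(1+2\varepsilon)L_n\big)=n^{-\infty}.
$$
*In particular, $\operatorname{supp}\widehat G$ is regular with probability $1-n^{-\infty}$.*

### 6.1 Proof of Proposition 6.1

Let $\mathcal A$ be the event in question and fix $y\in B_{R+1}^n$. For $|a|<\rho$, define
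$$
\Lambda(G,a)=\sum_i\log\frac{p_G}{p_\star}(y_i^a),\qquad\psi(a)=\sup_{G:\,|\mu(G)|<\rho}\Lambda(G,a)+n^{-1/3}|a|^2.
$$
For $|\mu(G)|<\rho$, (5.6) implies
$$
\|\log(p_G/p_\star)-n^{-1/2}\mu(G)\cdot\phi\|_{C^2}\le n^{-1+o(1)}.\tag{6.4}
$$
Since $y^a$ is affine in $a$, it follows that $\|\nabla_a^2\Lambda\|\le\eta$. So $\psi$ is finite and convex.

By Alexandrov's theorem [Vil09, Theorem 14.25], at almost every $a$ the function $\psi$ has a second-order expansion, and $\nabla\psi$, restricted to its domain, has derivative $\nabla^2\psi(a)$. Fix such an $a$ with $x=y^a\in\mathcal A$, and let $\widehat G,\widehat\mu,Z,S$ refer to the sample $x$.

*The gradient.* By Lemma 5.2, $\widehat G$ attains the supremum defining $\psi(a)$. Hence (6.4) and (5.9) give
$$
\nabla\psi(a)=\nabla_a\Lambda(\widehat G,a)+2n^{-1/3}a=\widehat\mu+O(n^{-1/3+o(1)}).\tag{6.5}
$$

*The Hessian.* Given $w\in\mathbb R^D$, choose $\nu$ on $S$ with mass zero and $\xi(\nu)=\mathsf P_Sw$. Put $q=p_\nu/p_{\widehat G}$. By Lemma 5.1, (6.2) and (5.6),
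$$
\|q-(\mathsf P_Sw)\cdot\phi\|_{C^1}\le\eta|w|.
$$
For small $|\tau|$, the measure $\widehat G+\tau n^{-1/2}\nu$ is admissible in the supremum. Therefore
$$
\psi(a+\tau w)\ge\Lambda(\widehat G,a+\tau w)+n^{-1/3}|a+\tau w|^2+\sum_i\log\big(1+\tau n^{-1/2}q(y_i^{a+\tau w})\big),
$$
with equality at $\tau=0$. Comparing second-order terms and using (5.9), we obtain
$$
\begin{aligned}
w^\top\nabla^2\psi(a)w&\ge(2n^{-1/3}-\eta)|w|^2+\frac2n\sum_i\nabla q(x_i)\cdot v_w(y_i)-\mathbb E_xq^2\\
&\ge(2n^{-1/3}-\eta)|w|^2+2w\cdot\mathsf P_Sw-|\mathsf P_Sw|^2\ \ge\ |\mathsf P_Sw|^2.
\end{aligned}
$$
Thus $\nabla^2\psi(a)\succeq\mathsf P_S$. Since $\det(I+MT)=\det(I+M^{1/2}TM^{1/2})$ is monotone in $T\succeq0$,
$$
\det(I+M\nabla^2\psi(a))\ge\det(I+M\mathsf P_S).\tag{6.6}
$$

*The change of variables.* The map $\Phi(a)=Z(y)+a+M\nabla\psi(a)$ is injective. Indeed, suppose $\Phi(a)=\Phi(a')$ and put $g=\nabla\psi(a)-\nabla\psi(a')$. Convexity gives $0\le(a-a')\cdot g=-g^\top Mg$, so $Mg=0$ and $a=a'$.

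By (5.9) and (6.5),
$$
\tfrac12|\Phi(a)|^2-\tfrac12|Z(y)+a|^2=Z\cdot M\widehat\mu+\tfrac12|M\widehat\mu|^2+O(n^{1/4-1/3+o(1)}).
$$
Together with (6.3) and (6.6), this gives
$$
\varphi_D(Z(y)+a)\le\tfrac32e^{-t}\varphi_D(\Phi(a))\det\nabla\Phi(a)
$$
for almost every $a$ with $y^a\in\mathcal A$. By the area formula for injective, approximately differentiable maps [Fed69, §§3.1.8, 3.2.5], the right side integrates to at most $\frac32e^{-t}$. Proposition 5.3 completes the proof. ∎

### 6.2 Proof of Proposition 6.2

The next lemma, proved in Appendix A.2, finds many high-degree directions in any set with large $\beta$.

**Lemma 6.3.** *Let $m_0,j\ge1$ be integers and let $h=2\gamma+1+4\sqrt j$. If $\beta(S_0)\ge\sqrt{m_0}+3jh$, then there is $S\subset S_0$ with $\beta(S)\le\sqrt{m_0}+3jh$ such that*
$$
\|u-\Pi_{m_0}u\|_\varphi\ge\tfrac25\|u\|_\varphi
$$
*on a $j$-dimensional subspace of $V_S$.*

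Fix $j$ and let $m_0=\lceil(1+\varepsilon)L_n\rceil$. Identify $\mathbb R^D$ with $\mathcal E_m$, and let $\mathsf J$ be the projection onto the orthogonal complement of $\mathcal E_{m_0}$. Take $M=n^{\varepsilon/4}\mathsf J$. By (5.7), $|\mathsf J\widehat\mu|\le n^{-\varepsilon/2+o(1)}$. So on $\mathcal X$,
$$
Z\cdot M\widehat\mu+\tfrac12|M\widehat\mu|^2\le1.
$$

Suppose $\beta(\operatorname{supp}\widehat G)^2>(1+2\varepsilon)L_n$. For large $n$, Lemma 6.3 applies and the resulting $S$ is regular. Within its $j$-dimensional subspace, the functions $u=r_\nu$ with $\nu(K)=0$ form a space of dimension at least $j-1$. For these, Lemma 5.1, (5.3) and (6.2) give
$$
|\mathsf J\xi(\nu)|\ge e^{-\gamma\sqrt m}\|\Pi_mu-\Pi_{m_0}u\|_\varphi-n^{-\infty}\|u\|_\varphi\ge n^{-o(1)}|\xi(\nu)|.
$$
Hence $\mathsf P_SM\mathsf P_S$ has at least $j-1$ eigenvalues exceeding $n^{\varepsilon/5}$. So (6.3) holds with $t=(j-1)\frac\varepsilon5\log n-1$. By Proposition 6.1, the probability in question is at most $3e\,n^{-(j-1)\varepsilon/5}+n^{-\infty}$. Since $j$ is arbitrary, the proposition follows. ∎

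## 7 Local complexity of the mixture class

This section is deterministic and holds for all $n\ge1$.

**Proposition 7.1.** *There is a positive semidefinite quadratic form $Q$ on $L_2(p_\star)$, with operator norm at most $C$ and trace at most $Cs_n$, such that for all $h\in L_2(p_\star)$ and $G\in\mathcal P(K)$,*
$$
\sqrt n\,\Big|\int h(p_G-p_\star)\Big|\le Q(h)^{1/2}\big(\sqrt n\,\chi(G)+\sqrt{s_n}\big).\tag{7.1}
$$
*Furthermore, every $k$-atomic $G\in\mathcal P(K)$ satisfies*
$$
s_n\le C\big(k+\sqrt{kn}\,\chi(G)\big).\tag{7.2}
$$

### 7.1 Priors as positive operators

Define $g_\theta=p_\theta^{1/2}p_\star^{-1/4}\in L_2(\mathbb R^d)$ and $\mathsf A_\nu=\int g_\theta\otimes g_\theta\,d\nu(\theta)$. Put
$$
\omega(x,w)=\frac{r_\star(x+w)r_\star(x-w)}{r_\star(x)^2}.
$$
Log-convexity of $r_\star$ and (1.5) give $1\le\omega\le e^{2\gamma|w|}$. By direct calculation, the kernel of $\mathsf A_\nu$ is
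$$
\mathsf A_\nu(x+w,x-w)=\frac{p_\nu(x)}{\sqrt{p_\star(x)}}\,e^{-|w|^2/4}\omega^{-1/4}.
$$
For $h\in L_2(p_\star)$, define a symmetric kernel by
$$
\mathsf B_h(x+w,x-w)=(8\pi)^{-d/2}h(x)\sqrt{p_\star(x)}\,e^{-|w|^2/4}\omega^{1/4}.
$$
The substitution $(x,w)\mapsto(x+w,x-w)$ has Jacobian $2^d$. In the Hilbert–Schmidt norm and inner product, we therefore have
$$
\|\mathsf A_G-\mathsf A_{G_\star}\|_{\rm HS}\le C\chi(G),\qquad\|\mathsf B_h\|_{\rm HS}\le C\|h\|_\star,\qquad\langle\mathsf B_h,\mathsf A_\nu\rangle=\int hp_\nu.\tag{7.3}
$$

Let $(h_i)$ be an orthonormal basis of $L_2(p_\star)$. For $f\in L_2(\mathbb R^d)$, Bessel's inequality gives
$$
\sum_i|\mathsf B_{h_i}f(y)|^2\le C\int e^{-|w|^2/2+\gamma|w|}f(y-2w)^2\,dw.
$$
Integrating over $y$ shows that every orthogonal projection $\mathsf P$ satisfies
$$
\sum_i\|\mathsf B_{h_i}\mathsf P\|_{\rm HS}^2\le C\operatorname{rank}\mathsf P.\tag{7.4}
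$$

The next lemma, proved in Appendix A.3, says that enlarging any subspace by a constant factor improves its approximation of every $g_\theta$ at once.

**Lemma 7.2.** *There is an integer $C_1\ge2$, depending only on $(d,\gamma)$, with the following property. For $k\ge1$, every subspace $V\subset L_2(\mathbb R^d)$ of dimension at most $k$ lies in a subspace $V'$ of dimension at most $C_1k$ such that*
$$
\operatorname{dist}(g_\theta,V')\le\frac1{2k}\operatorname{dist}(g_\theta,V)\qquad\text{for all }\theta\in B_\gamma.
$$

### 7.2 Proof of Proposition 7.1

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathsf A_{G_\star}$, and put $\tau_k^2=\sum_{j>k}\lambda_j^2$. Fix $k\ge1$, and let $\mathsf P_0$ project onto the span of $k$ leading eigenvectors. Write
$$
\bar g_\theta=(I-\mathsf P_0)g_\theta,\qquad\bar{\mathsf A}_G=\int\bar g_\theta\otimes\bar g_\theta\,dG.
$$
Iterating Lemma 7.2 gives increasing projections $\mathsf P_j$ with
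$$
\operatorname{rank}\mathsf P_j\le C_1^jk,\qquad\|(I-\mathsf P_{j+1})\bar g_\theta\|\le\frac{\|\bar g_\theta\|}{2C_1^jk}.\tag{7.5}
$$
The case $j=0$ implies
$$
\operatorname{tr}\bar{\mathsf A}_G\le2\operatorname{tr}(\mathsf P_1\bar{\mathsf A}_G)\le C\sqrt k\,\|\bar{\mathsf A}_G\|_{\rm HS}.\tag{7.6}
$$
By (7.5), $\|\bar{\mathsf A}_G(I-\mathsf P_{j+1})\|_{\rm HS}\le\operatorname{tr}\bar{\mathsf A}_G/(2C_1^jk)$. Combining this with (7.6), we get
$$
\|\bar{\mathsf A}_G(I-\mathsf P_j)\|_{\rm HS}\le CC_1^{-j}\|\bar{\mathsf A}_G\|_{\rm HS}\qquad(j\ge0).\tag{7.7}
$$

*The quadratic form.* Decompose $\Delta=\mathsf A_G-\mathsf A_{G_\star}$ as
$$
\Delta=\mathsf P_0\Delta+(I-\mathsf P_0)\Delta\mathsf P_0+\sum_{j\ge1}(\bar{\mathsf A}_G-\bar{\mathsf A}_{G_\star})(\mathsf P_j-\mathsf P_{j-1}).
$$
We have $\|\bar{\mathsf A}_{G_\star}\|_{\rm HS}=\tau_k$ and $\|\bar{\mathsf A}_G\|_{\rm HS}\le C\chi(G)+\tau_k$. Pair the decomposition with $\mathsf B_h$, and use (7.3), (7.7) and Cauchy–Schwarz. This gives
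$$
\Big|\int h(p_G-p_\star)\Big|\le C(\chi(G)+\tau_k)\sum_{j\ge0}C_1^{-j}\|\mathsf B_h\mathsf P_j\|_{\rm HS}\le(\chi(G)+\tau_k)\,Q_k(h)^{1/2},\tag{7.8}
$$
where
$$
Q_k(h)=C\sum_{j\ge0}C_1^{-3j/2}\|\mathsf B_h\mathsf P_j\|_{\rm HS}^2.
$$
By (7.3), $Q_k$ has norm at most $C$. By (7.4), its trace is at most $Ck\sum_jC_1^{-j/2}\le Ck$.

*Comparison with $s_n$.* We claim that
$$
e_n:=\min_{k\ge1}\{k+n\tau_k^2\}=1+\sum_{j\ge2}\min\{1,n\lambda_j^2\}\asymp s_n.\tag{7.9}
$$
If $G$ has $k$ atoms, then $\mathsf A_G$ has rank at most $k$. The Eckart–Young theorem and (7.3) give
$$
\tau_k\le C\chi(G).\tag{7.10}
$$
With (1.6), this proves $e_n\le Cs_n$.

Conversely, $Q_k$ has at most $Ck$ eigenvalues above $1/4$. By Carathéodory's theorem, some $G\in\mathcal P(K)$ with at most $Ck+1$ atoms makes $h=p_G/p_\star-1$ orthogonal to the corresponding eigenfunctions. For this $h$, (7.8) gives $\chi(G)^2\le\frac12\chi(G)(\chi(G)+\tau_k)$. Hence $H(p_G,p_\star)\le\chi(G)\le\tau_k$, and so $s_n\le Ce_n$.

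*Conclusion.* Take the minimizing $k$ in (7.9) and $Q=CQ_k$. Then (7.8) gives (7.1).

For any $k$, (7.6) with $G=G_\star$ gives $\sum_{j>k}\lambda_j\le C\sqrt k\,\tau_k$. Since $\min\{1,x^2\}\le x$ for $x\ge0$,
$$
e_n\le k+\sqrt n\sum_{j>k}\lambda_j\le k+C\sqrt{kn}\,\tau_k.
$$
Now (7.9) and (7.10) give (7.2). ∎

## 8 Proof of the main theorems

### 8.1 Proof of Theorem 1.1

Since $1\le N\le n$ and $1\le s_n\le1+2n$, bounded values of $n$ are absorbed into the constants. Assume $n$ is large.

Let $Y=Q(Z\cdot\phi)$. The function $z\mapsto Q(z\cdot\phi)^{1/2}$ is $C$-Lipschitz, and its mean under $\varphi_D$ is at most $C\sqrt{s_n}$. Gaussian concentration, Proposition 5.3 and (5.9) give
$$
\mathbb P\big(X\in\mathcal X,\ Y>C(s_n+t)\big)\le2e^{-t}.
$$
By (5.6), $\sqrt n\,\chi(\widehat G)\le|\widehat\mu|+1$. So (7.1) with $h=Z\cdot\phi$ gives
$$
Z\cdot\widehat\mu\le\sqrt Y\big(|\widehat\mu|+2\sqrt{s_n}\big).
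$$
Combining this with Lemma 5.2, we find that on $\mathcal X$,
$$
|\widehat\mu|^2\le C(Y+s_n),\qquad Z\cdot\widehat\mu\le C(Y+s_n).
$$

By Proposition 6.2, $S=\operatorname{supp}\widehat G$ is regular with probability $1-n^{-\infty}$. In that case $\det(I+\mathsf P_S)=2^{N-1}$. Apply Proposition 6.1 with $M=I$. Outside an event of total probability $5e^{-t}+n^{-\infty}$,
$$
(N-1)\log2\le Z\cdot\widehat\mu+\tfrac12|\widehat\mu|^2+t\le C(s_n+t).
$$
Outside the same event, (7.2) applied to $\widehat G$ gives $s_n\le C(N+\sqrt{N(s_n+t)})$. These two inequalities prove (1.3).

For the upper bound in (1.2), integrate the tail in (1.3) over $[0,n]$ with $B=1$. For the lower bound, take $t=3$. ∎

### 8.2 Proof of Theorem 1.2

Let $l=\lfloor\beta(S)^2\rfloor$. If $u\in V_S$ and $\Pi_lu=0$, then $\|\nabla u\|_\varphi^2\ge(l+1)\|u\|_\varphi^2$ by (5.1), which forces $u=0$. So $\Pi_l$ is injective on $V_S$, and
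$$
|S|\le\binom{l+d}d\le\frac{(\beta(S)^2+d)^d}{d!}.
$$
Take $S=\operatorname{supp}\widehat G$ and apply Proposition 6.2 with a sufficiently small parameter. ∎

### 8.3 Proof of Theorem 1.3

Let $\mathcal H$ be the real Hilbert space of square-integrable holomorphic functions on $\{z\in\mathbb C^d:\max_j|z_j|<2\gamma\}$ that are real at real points. Its norm controls every derivative on $[-\gamma,\gamma]^d$.

Since $\iint\mathcal K\,dG\,dG=1+\chi(G)^2$, the objective in (1.4) is strictly concave. So $G=G_{\sigma,U}$ if and only if
$$
\sigma U-\int\mathcal K(\cdot,\theta')\,dG(\theta')\ \text{ attains its maximum over }K\text{ at every point of }\operatorname{supp}G.\tag{8.1}
$$
The map $(\sigma,U)\mapsto G_{\sigma,U}$ is weakly continuous, so each set $\{N(\sigma,U)\le j\}$ is closed in $(0,\infty)\times\mathcal H$.

**Step 1: an exact representation.** Let $\mathsf L(x)\in\mathcal H$ be the function $z\mapsto e^{z\cdot x-z\cdot z/2}/r_\star(x)$. Then $\mathbb E_\star\mathsf L=1$ and $\|\mathsf L(x)\|_{\mathcal H}\le Ce^{C|x|}$. With $f=p_{\widehat G}/p_\star-1$, put
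$$
U_n=\sqrt n\Big(\mathbb E_X\frac{\mathsf L}{1+f}-1+\mathbb E_\star[f\mathsf L]\Big).
$$
For $\sigma=n^{-1/2}$, $U=U_n$ and $G=\widehat G$, the function in (8.1) equals $\mathbb E_X(p_\theta/p_{\widehat G})-2$. So (2.1) gives $N=N(n^{-1/2},U_n)$.

By (5.6) and Lemma 5.2, on $\mathcal X$ we have
$$
U_n=\sqrt n(\mathbb E_X\mathsf L-1)-\sum_k\widehat\mu_k(\mathbb E_X-\mathbb E_\star)[\phi_k\mathsf L]+O(\eta)
$$
in $\mathcal H$. By (5.5), each $(\mathbb E_X-\mathbb E_\star)[\phi_k\mathsf L]$ has expected squared norm at most $n^{-1+o(1)}$. So the sum tends to zero in probability. The Hilbert-space central limit theorem then shows that $U_n\to W$ in distribution in $\mathcal H$.

**Step 2: reduction to polynomials.** Let $\mathcal Q_k$ be the space of real polynomials $q$ of degree at most $2k$ in each variable with $\int q\,dG_\star=0$. We claim that for all $U,U'\in\mathcal H$,
$$
N(\sigma,U')\le k\ \Longrightarrow\ G_{\sigma,U'}=G_{\sigma,U+q}\ \text{ for some }q\in\mathcal Q_k\text{ with }\|q\|_{\mathcal H}\le C_k\|U'-U\|_{\mathcal H}.\tag{8.2}
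$$

Let $S=\operatorname{supp}G_{\sigma,U'}$, $F=U'-U$ and $\pi_i(t)=\prod_{\theta\in S}(t-\theta_i)^2$. Let $I_i$ denote Hermite interpolation in the $i$th variable at the zeros of $\pi_i$, counted with multiplicity. By Newton's formula, the coefficients of $P=I_1\cdots I_dF$ are at most $C_k\|F\|_{\mathcal H}$ in absolute value, uniformly in the nodes.

Apply the one-variable remainder formula to each term of $F-P=\sum_i(1-I_i)I_1\cdots I_{i-1}F$. This gives
$$
|F-P|(\theta)\le C_k\|F\|_{\mathcal H}\sum_i\pi_i(\theta_i)\qquad(\theta\in K).
$$
Let $q$ be $P$ minus the right side. Then $q\le F$ on $K$, with equality on $S$. So replacing $U'$ by $U+q$ preserves (8.1). Subtracting a constant from $q$ proves (8.2).

**Step 3: generic stability.** Call $U$ *$k$-stable* if $\min\{N(\sigma,U+q),k+1\}$ is constant over all sufficiently small $\sigma>0$ and $q\in\mathcal Q_k$. This is a Borel condition, because $(\sigma,q)$ ranges over a countable union of compact sets and the sets $\{N\le j\}$ are closed. We show that $W$ is almost surely $k$-stable.

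We use the o-minimality of $\mathbb R_{\rm an}$, the real field with restricted analytic functions [vdD86], and two of its consequences [vdD98, Chapter 4, §1]:

- The boundary of a definable subset of $\mathbb R^p$ has dimension less than $p$.
- A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.

Fix $U\in\mathcal H$. Put $p=\dim\mathcal Q_k$ and $\Omega=(0,\infty)\times\mathcal Q_k$. For $j\le k$, condition (8.1) describes the set
$$
\{(\sigma,q)\in\Omega:N(\sigma,U+q)\le j\}
$$
by quantifying over $j$ atoms, their weights and one further point of $K$. Since $U$ and $\mathcal K$ are analytic and $K$ is semialgebraic, this set is definable.

Let $E$ be the union of the boundaries in $\Omega$ of these $k$ sets. Then $\dim E\le p$. Hence $\{q:(0,q)\in\overline E\}$ has dimension less than $p$ and is Lebesgue-null. For any other $q$, a small half-ball in $\Omega$ around $(0,q)$ is connected and misses $E$. Thus $U+q$ is $k$-stable.

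By Fubini's theorem, there is a deterministic $q\in\mathcal Q_k$ such that $W+q$ is almost surely $k$-stable. The Cameron–Martin space of $W$ is $\{\mathbb E_\star[h(\mathsf L-1)]:h\in L_2(p_\star)\}$. It contains $\mathcal Q_k$, because the Hermite polynomial of index $\alpha$ is mapped to $\theta^\alpha-\int\theta^\alpha dG_\star$. So $W$ and $W+q$ have equivalent laws, and $W$ is almost surely $k$-stable.

**Step 4: convergence.** By Step 3, $N_\infty$ exists almost surely in $\mathbb N\cup\{\infty\}$. Use Skorokhod's representation to arrange that $U_n\to W$ almost surely, and write $N_n=N(n^{-1/2},U_n)$.

Fix $k$. By (8.2) and $k$-stability, almost surely, for all large $n$, $N_n\le k$ implies $N_n=N_\infty$. Therefore (1.2) gives
$$
\limsup_n\mathbb P(N_n\ne N_\infty)\le\sup_n\mathbb P(N_n>k)\le Cs/k.
$$
Letting $k\to\infty$ proves convergence and the finiteness of $N_\infty$.

The bound (1.3) passes to the limit. Together with $N_n\le n$, it also bounds every moment of $N_n$ uniformly in $n$, so all moments converge. Finally, comparison with $G_\star$ in (1.4) gives $\chi(G_{\sigma,W})^2\le4\sigma\sup_K|W|$. So $G_{\sigma,W}\to G_\star$ weakly, and $N_\infty\ge s$. ∎

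## A Proof of auxiliary results

### A.1 Proof of Lemma 2.1

Differentiating the likelihood toward $\delta_\theta$ gives the inequality in (2.1). Its left side is continuous and has $\widehat G$-average one, which gives the equality.

The function $x\mapsto\max_G\sum_i\log r_G(x_i)$ is finite and convex, hence differentiable almost everywhere. Fix a point of differentiability. All maximizers share the values $r_G(x_i)$, by strict concavity. They also share the gradients $\nabla r_G(x_i)$, by differentiability of the maximum.

Let $G$ be a maximizer, and let $g$ be a bounded function with $r_{gG}(x_i)=0$ for all $i$. By (2.1), $\int g\,dG=\mathbb E_x(r_{gG}/r_G)=0$. So $(1+\tau g)G$ is a maximizer for small $\tau$, and therefore $\nabla r_{gG}(x_i)=0$ for all $i$.

This says that each $\theta_jg$ has the property assumed of $g$. Iterating, $\int\theta^\alpha g\,dG=0$ for all $\alpha$, so $g=0$ almost everywhere with respect to $G$. Thus $\dim L_\infty(G)\le n$, and $G$ has at most $n$ atoms.

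For two maximizers $G_1,G_2$, apply this argument with $G=(G_1+G_2)/2$ and $g=d(G_1-G_2)/dG$ to get $G_1=G_2$. ∎

### A.2 Proof of Lemma 6.3

All function norms here are in $L_2(\varphi)$. Let $u\in V_S$ be a unit vector with $\|\nabla u\|=\beta=\beta(S)\ge1$. Let $\mathsf D$ be a random degree with $\mathbb P(\mathsf D=l)=\|u_l\|^2$. By (5.1), (6.1) and Jensen's inequality,
$$
\mathbb E\mathsf D=\beta^2,\qquad\beta^4-\beta^2\le\mathbb E[\mathsf D(\mathsf D-1)]=\|\nabla^2u\|^2\le\beta^4.\tag{A.1}
$$
In particular $\operatorname{Var}\mathsf D\le\beta^2$, and so
$$
\mathbb E(\sqrt{\mathsf D}-\beta)^2\le1.\tag{A.2}
$$

*Adding one atom.* Suppose $S=S'\cup\{\theta\}$, and put $\beta'=\beta(S')\le\beta$. The components of $\nabla u-\theta u$ lie in $V_{S'}$. By (A.1),
$$
\beta(\beta-1)\le\|\nabla^2u\|\le\beta'(\beta+\gamma)+\gamma\beta\le\beta(\beta'+2\gamma).
$$
So adding an atom increases $\beta$ by at most $2\gamma+1\le h$. This is also trivially true when $\beta<1$.

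*Constructing the subspace.* Add the points of $S_0$ one at a time, starting from $\beta(\emptyset)=0$. We obtain nested sets $S_1\subset\dots\subset S_j=:S$ with
$$
\beta(S_i)-\sqrt{m_0}\in[(3i-1)h,\,3ih].
$$
Let $f_i\in V_{S_i}$ be a unit vector attaining $\beta(S_i)$. Write $f_i=f_i'+f_i''$, where $f_i'$ collects the degrees $l$ with $|\sqrt l-\beta(S_i)|<h$. These sets of degrees are disjoint and lie above $m_0$.

By (A.2), $\|f_i''\|\le1/h\le1/(4\sqrt j)$. So for $a\in\mathbb R^j$,
$$
\Big\|\sum_ia_if_i''\Big\|\le\tfrac14|a|,\qquad\tfrac34|a|\le\Big\|\sum_ia_if_i'\Big\|\le|a|.
$$
Hence $u=\sum_ia_if_i$ satisfies $\|u-\Pi_{m_0}u\|\ge\frac12|a|$ and $\|u\|\le\frac54|a|$. ∎

### A.3 Proof of Lemma 7.2

Write $g_\theta=\sqrt\varpi\,e_\theta$, where $\varpi=(\varphi/r_\star)^{1/2}$ and $e_\theta(y)=e^{\theta\cdot y/2-|\theta|^2/4}$. We may therefore work with the $e_\theta$ in $L_2(\varpi)$. Let $\mathcal D$ be their linear span.

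We have $|\nabla\log\varpi+y/2|\le\gamma/2$. For $u\in\mathcal D$, the identity $\int\operatorname{div}(yu^2\varpi)=0$ gives
$$
\frac12\int|y|^2u^2\varpi\le\int\Big(d\,u^2+2|y||u||\nabla u|+\frac\gamma2|y|u^2\Big)\varpi.
$$
By Young's inequality,
$$
\int|y|^2u^2\varpi\le C(\|u\|^2+\|\nabla u\|^2).\tag{A.3}
$$

For an integer $\ell\ge1$, tile $[-\ell,\ell]^d$ by $(2\ell^2)^d$ cubes of side $1/\ell$. On each cube, $\varpi$ varies by a factor of at most $C$. Let $\mathcal D_0\subset\mathcal D$ consist of the functions with zero Lebesgue integral on every cube. Poincaré's inequality on the cubes, and (A.3) outside them, give
$$
\|u\|^2\le C\ell^{-2}(\|u\|^2+\|\nabla u\|^2)\qquad(u\in\mathcal D_0).
$$
Put $\delta=(2k)^{-1/(2d)}$ and $\ell=\lceil C'/\delta\rceil$, with $C'$ large. Then $\mathcal D_0$ has codimension at most $Ck$ in $\mathcal D$, and $\|u\|\le(\delta/\gamma)\|\nabla u\|$ on $\mathcal D_0$.

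Consequently there is a linear map $T:L_2(\varpi)^d\to L_2(\varpi)$ of norm at most $\delta/\gamma$ with $T\nabla u=u$ on $\mathcal D_0$. The map $F=I-T\nabla$ on $\mathcal D$ has rank at most $Ck$. Set
$$
V^+=V+F(\mathcal D)+T(V^d),
$$
so that $\dim V^+\le(d+1)\dim V+Ck$.

Since $\nabla e_\theta=\theta e_\theta/2$, every $v\in V$ satisfies
$$
e_\theta-Fe_\theta-T(\theta v/2)=T\big(\theta(e_\theta-v)/2\big).
$$
Hence $\operatorname{dist}(e_\theta,V^+)\le\delta\operatorname{dist}(e_\theta,V)$. Repeating the construction $2d$ times gives the factor $\delta^{2d}=1/(2k)$ and a dimension of at most $C_1k$. ∎
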